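# Sharp Limits to Simultaneous Bayesian Point and Interval Estimation of Multivariate Normal Means under Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ normal mean vectors of dimension $k$, of which at most $q=o(n)$ are nonzero, with known covariance and Mahalanobis loss. For fixed $k$, Qin and Ghosh (2023) obtained exactly minimax posterior means, together with credible balls whose normalized radii are raised to a power $\gamma<1$ and inflated by a constant. These balls miss means of intermediate size. We determine when any prior can remove this defect. Fix the credible level, the power and an inflation factor larger than one. An exactly minimax posterior mean is then compatible with uniform asymptotic coverage if and only if $k\gg(n/q)^\gamma\log(n/q)$. For ordinary credible balls around the posterior mean, the condition is $k\gg n/q$. Necessity holds for all proper priors, including hierarchical ones, and scale mixtures of normals give sufficiency. For $\gamma<1$ and $k\to\infty$, we also find the exact asymptotic minimax error under the coverage constraint, when either the means are a priori independent or the coverage tends to one. The formula for its constant changes at $\gamma=1/2$.

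## 1 Introduction

The benchmark for estimating $n$ normal means, at most $q=o(n)$ of them nonzero, is the asymptotic minimax error $2q\log(n/q)$ of Donoho et al. (1992). Ghosh and Chakrabarti (2017) showed that posterior means under horseshoe-type global-local priors attain it. Song (2020) studied the corresponding constant for posterior contraction, and Han (2026) compares such priors beyond the leading term.

A posterior is also expected to quantify uncertainty, and here the results are mixed. Van der Pas et al. (2017) proved that marginal horseshoe credible intervals cover small and large means but miss those in between. Marginal coverage under other specific priors was studied by Martin and Ning (2018) and by Duisters and Schmidt-Hieber (2020). For the whole vector, Belitser and Nurushev (2020) and Castillo and Szabó (2020) obtained coverage under excessive-bias restrictions.

Our starting point is Qin and Ghosh (2023), in which each mean is a vector of fixed dimension $k$. They proved exact minimaxity of global-local posterior means. They also introduced an unusually strong enlargement of the marginal credible ball, in which the radius is raised to a power $\gamma<1$. A class of intermediate means still remains uncovered. This leaves open whether the fault lies with their priors, how much the power can achieve, and whether the dimension matters.

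Lower bounds for confidence sets, such as those of Li (1989), Baraud (2004) and Ning and Cheng (2020), do not by themselves settle these questions. They restrict the size or the sparsity of a set. They do not restrict its center, since any estimator is the center of some valid confidence ball. The conflict studied here arises because the center and the radius come from the same posterior.

We first prove a finite-sample stability theorem for every prior. If the posterior mean has small risk at a zero mean, then the marginal posterior barely changes in total variation when a signal below an explicit threshold is inserted there. This gives lower bounds on the risk that uniform coverage forces at each zero mean.

We then construct scale mixtures of normals that match these bounds. The conclusion is that exact minimaxity and uniform coverage are compatible precisely when

$$
k\gg n/q\quad(\gamma=1),\qquad\qquad k\gg (n/q)^\gamma\log(n/q)\quad(\gamma<1).
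$$

Here the inflation factor is fixed. It is at least one in the first case and larger than one in the second. For $\gamma<1$ and $k\to\infty$ we also obtain the exact constrained error, both among priors with independent means and among all priors whose coverage tends to one.

Lastly, for fixed $k$, we show that every prior with a rate-minimax posterior mean has an uncovered middle class, and we find the best possible location of both its ends. The earlier non-coverage theorems for marginal credible sets that we know of concern particular families of priors.

Section 2 contains the lower bounds, the matching priors and the dimension thresholds. Section 3 treats fixed dimension, and Section 4 has closing remarks. Lemmas are proved in Appendix A and the main results in Appendix B.

## 2 Point Estimation under a Coverage Constraint

### 2.1 Lower Bounds for Arbitrary Priors

Let $X_i\sim N_k(\theta_{0i},\Sigma)$, $i=1,\dots,n$, be independent, with $\Sigma$ known and positive definite. All distances are Mahalanobis distances. After multiplying by $\Sigma^{-1/2}$, we may therefore take $\Sigma=I_k$ and use the Euclidean norm.

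Both $k$ and $q$ may depend on $n$, with $1\le q=o(n)$. Put $\ell=\log(n/q)$, and let $L_0[q]$ be the set of $\theta_0=(\theta_{01},\dots,\theta_{0n})$ with at most $q$ nonzero vectors.

A *prior* is any probability measure $\Pi$ on $(\mathbb R^k)^n$. It may depend on $n,q,k$, and the $\theta_i$ may be dependent under it. Fix $\alpha\in(0,1)$, $\gamma\in(0,1]$ and $L>0$. Define

$$
\hat\theta_i=E(\theta_i\mid X),\qquad 
\hat r_i=\inf\{r:\Pi(\|\theta_i-\hat\theta_i\|^2\le r\mid X)\ge1-\alpha\}.
$$

With $\chi$ denoting the upper $\alpha$ quantile of $\chi^2_k$, the credible sets are

$$
\hat C_i=\{\theta:\|\theta-\hat\theta_i\|^2\le L\,\chi^{1-\gamma}\,\hat r_i^{\,\gamma}\}. \tag{1}
$$

The choice $\gamma=L=1$ gives the ordinary credible ball. The sets in Theorems 6 and 7 of Qin and Ghosh (2023) have $\gamma<1$, and their condition on the multiplier is $L>1$ in this normalization.

We judge a prior by

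$$
R(\Pi)=\sup_{\theta_0\in L_0[q]}\sum_{i=1}^nE_{\theta_0}\|\hat\theta_i-\theta_{0i}\|^2,\qquad
\operatorname{cov}(\Pi)=\min_i\inf_{\theta_0\in(\mathbb R^k)^n}P_{\theta_0}(\theta_{0i}\in\hat C_i).
$$

Let $R_n^*$ be the minimax error over $L_0[q]$ among all estimators. A sequence $\Pi_n$ is *exactly minimax* if $R(\Pi_n)/R_n^*\to1$, and *rate minimax* if this ratio is bounded. It is *honest at level* $c\in(0,1]$ if $\liminf\operatorname{cov}(\Pi_n)\ge c$.

Our lower bounds rest on the following theorem, whose constants depend on neither the prior nor the dimension.

**Theorem 1.** *Let $\Pi$ be any prior and let $\theta_{0i}=0$. Let $\varepsilon,t>0$ and $0<\eta<1$, and suppose that*

$$E_{\theta_0}\|\hat\theta_i\|^2\le\varepsilon^2e^{-t}.$$

*Obtain $X'$ from $X$ by replacing $X_i$ with either*

- *$X_i+\mu$, where $\|\mu\|^2\le2(1-\eta)t$, or*
- *$\sqrt{1+s}\,X_i$, where $s\ge0$ and $ks^2\le4(1-\eta)t$.*

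*Then, with $P_{\theta_0}$-probability at least $1-26/(\eta^2t)$,*

$$
\|\hat\theta_i(X)\|\le\varepsilon,\qquad\|\hat\theta_i(X')\|\le\varepsilon,\qquad
\sup_D\big|\Pi(\theta_i\in D\mid X)-\Pi(\theta_i\in D\mid X')\big|\le2\sqrt\varepsilon .
$$

In the first case $X'$ has the law of the data when the $i$th mean is $\mu$. In the second it has the law of the data when that mean is drawn from $N_k(0,sI)$.

Next, define the smallest risk at a zero mean,

$$\rho(\Pi)=\min_i\ \inf_{\theta_0:\,\theta_{0i}=0}E_{\theta_0}\|\hat\theta_i\|^2 .$$

For $\gamma<1$, put

$$
m=\min\Big\{\frac1\gamma-1,\ \frac1{2\gamma}\Big\},\qquad
\rho_k=\alpha^2k\left(\frac{4m\log k}{L^2k}\right)^{1/\gamma}. \tag{2}
$$

**Theorem 2.** *Let $\Pi_n$ be honest at level $c\in(0,1]$.*

*(a) If $\gamma=1$, then $\liminf\rho(\Pi_n)\ge K$ for some $K>0$ depending only on $(\alpha,L,c)$. The same holds if $\gamma<1$ and $k\le k_0$, with $K$ depending also on $\gamma$ and $k_0$.*

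*(b) If $\gamma<1$ and $k\to\infty$, then $\liminf\rho(\Pi_n)/\rho_k\ge c^2$. If moreover the $\theta_i$ are independent under $\Pi_n$, then $\liminf\rho(\Pi_n)/\rho_k\ge1$.*

**Remark 1.** For $\gamma=1$, the idea is to combine two known facts. Li (1989) showed that an honest ball needs a squared radius of order at least $\sqrt k$. Stein's identity turns a posterior spread of that order into a risk of order one. For $\gamma<1$ the same reasoning yields only $k^{1-1/\gamma}$. The logarithm and the constant in (2) come from Theorem 1.

### 2.2 Minimax Estimation with Honest Credible Sets

The matching priors are scale mixtures of normals:

$$
\theta_i\mid B_i\overset{ind}{\sim}N_k\Big(0,\frac{B_i}{1-B_i}\Sigma\Big),\qquad B_i\overset{iid}{\sim}H\ \text{ on }[0,1). \tag{3}
$$

The usual shrinkage factor is $\kappa_i=1-B_i$.

For $\gamma=1$, we fix $d\in(0,1)$ and take

$$H(dB)=d\,(1-B)^{d-1}\,dB. \tag{4}$$

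This prior goes back to Strawderman (1971). It is also the Exponential-Inverse-Gamma prior of Qin and Ghosh (2023), with the global scale held at one instead of tending to zero.

For $\gamma<1$, we use a new mixing distribution. Fix $\eta>0$ such that $\alpha'=(1+\eta)\alpha<1$, and set

$$
m'=(1+\eta)^2m,\qquad \bar s=\sqrt{\frac{4m'\log k}{k}},\qquad
b_1=\Big(\frac{(1+2\eta)\bar s}{L}\Big)^{1/\gamma},\qquad b_2=\frac{\bar s}2,
$$

$$
p=k^{(1-1/\gamma)/2-m'/4},\qquad w=e^{-(\log k)^2},\qquad h=1-\alpha'-p-w .
$$

For large $k$, with $\delta$ denoting a point mass, let

$$H=h\,\delta_0+\alpha'\delta_{b_1}+p\,\delta_{b_2}+w\,\mathrm{Unif}(0,1). \tag{5}$$

Neither (4) nor (5) involves $n$ or $q$.

**Theorem 3.** *Let $k\to\infty$.*

*(a) If $\gamma=1$ and $L\ge1$, the prior (3), (4) is honest at level $1-\alpha$, and its risk at a zero mean is $O(1)$.*

*(b) If $\gamma<1$ and $L>1$, the prior (3), (5), with $\eta=\eta_k\to0$ sufficiently slowly, is honest at level $1$, and its risk at a zero mean is $(1+o(1))\rho_k$.*

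*In both cases $\sup_{\theta_0}E_{\theta_0}\|\hat\theta_i-\theta_{0i}\|^2\le(1+o(1))k$.*

Part (a) is close to earlier work. Berger (1980) built confidence regions from priors of this kind, and Beran (1995) analyzed Stein confidence balls through the asymptotic normality of the loss, as we do. Gao and You (2026) give related high-dimensional risk comparisons. We include a proof because the uniform statement is needed below.

**Remark 2.** Each nonzero component of (5) has its own task. The atom at $b_1$ has just enough mass to determine the credible radius, and it accounts for the leading risk at zero. The atom at $b_2$ enlarges the radius once $\|X_i\|^2$ exceeds $k(1+\bar s)$. The uniform component handles large means.

The two expressions in $m$ reflect two ways in which the second atom acts. For $\gamma\ge1/2$ it takes over the posterior. For $\gamma<1/2$ it needs only to displace the posterior mean, because the power magnifies the resulting increase in $\hat r_i$.

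Combining the two theorems gives the constrained minimax error.

**Theorem 4.** *Let $k\to\infty$.*

*(a) Let $\gamma=1$ and $L\ge1$. Every sequence that is honest at level $c$ satisfies $R(\Pi_n)\ge qk+K_1n$ for large $n$, where $K_1=K_1(\alpha,L,c)>0$. The prior of Theorem 3(a) satisfies $R(\Pi_n)\le(1+o(1))qk+K_2n$, where $K_2=K_2(d)$.*

*(b) Let $\gamma<1$ and $L>1$. Every sequence that is honest at level $c$ satisfies*

$$R(\Pi_n)\ge qk+(c^2-o(1))\,n\rho_k,$$

*and $c^2$ may be replaced by $1$ if the $\theta_i$ are a priori independent. The prior of Theorem 3(b) satisfies*

$$
R(\Pi_n)=(1+o(1))\left\{qk+n\,\alpha^2k\left(\frac{4m\log k}{L^2k}\right)^{1/\gamma}\right\}. \tag{6}
$$

Thus (6) is the exact asymptotic minimax error among all priors that are honest at level one. It is also the exact error among priors with independent means that are honest at any given positive level.

**Corollary 1.** *Let $k=k_n$ be any sequence, and define*

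$$
k_n^*=\begin{cases}n/q,&\text{if }\gamma=1\text{ and }L\ge1,\\ (n/q)^\gamma\log(n/q),&\text{if }\gamma<1\text{ and }L>1.\end{cases}
$$

*In either case, a sequence of priors that is exactly minimax and honest at level $1-\alpha$ exists if and only if $k/k_n^*\to\infty$. One that is rate minimax and honest at level $1-\alpha$ exists if and only if $\liminf k/k_n^*>0$. Both conditions remain necessary for honesty at any positive level.*

For example, let $q\asymp\sqrt n$. Ordinary credible balls require $k\gg n^{1/2}$, whereas the power $\gamma=1/4$ requires $k\gg n^{1/8}\log n$. No fixed power suffices when $k=(n/q)^{o(1)}$.

**Remark 3.** The proof of Theorem 2 changes only one mean at a time. The lower bounds in Theorem 4 and Corollary 1 therefore hold even if coverage is demanded only on $L_0[q+1]$.

## 3 Credible Sets in Fixed Dimension

For fixed $k$, Theorem 1 of Qin and Ghosh (2023) gives $R_n^*=(2+o(1))q\ell$. By Corollary 1, a minimax prior must then leave some means uncovered. The next theorem identifies them. Put $a_n=(q\ell/n)^{\gamma/2}$.

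**Theorem 5.** *Fix $k$, $\gamma\in(0,1]$, $L\ge1$ and $\eta\in(0,1)$, and let $f_n\to\infty$.*

*(a) Let $\Pi_n$ be any priors with $R(\Pi_n)=O(q\ell)$. For every sequence $\theta_0\in L_0[q]$, there is a set $I_n$ of $n-o(n)$ indices of zero means with the following property. If a single mean $\theta_{0i}$, $i\in I_n$, is replaced by a vector $\mu$ with*

$$f_na_n\le\|\mu\|^2\le(2-\eta)\ell,$$

*then the probability that $\mu\in\hat C_i$ tends to zero, uniformly in $i$ and $\mu$.*

*(b) There are priors of the form (3) with $R(\Pi_n)\le(2+o(1))q\ell$ whose coverage is at least $1-\alpha-o(1)$, uniformly over*

$$\|\theta_{0i}\|^2\le a_n/f_n\qquad\text{and}\qquad\|\theta_{0i}\|^2\ge(2+\eta)\ell .$$

So the power moves the lower end of the unavoidable middle class, but has no first-order effect on its upper end.

**Remark 4.** In Theorem 6 of Qin and Ghosh (2023), the middle class begins at squared norm $f_\tau\tau$, where $\tau$ is the global parameter and $f_\tau\to\infty$. This must be read with $f_\tau$ growing sufficiently fast. Because of the power, their argument for small means also gives coverage at squared norm $\tau\log(1/\tau)$. We do not use that theorem.

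## 4 Final Remarks

For the balls (1), the failure to cover intermediate means is shared by every prior with a rate-minimax posterior mean, unless the dimension is polynomially large in $n/q$. The power in the radius is exactly the exponent of the required dimension. The prior (5) shows that this limit is attained. It is tuned to $(\alpha,\gamma,L)$ and is intended as an extremal example.

Two constants remain undetermined. For $\gamma=1$ we have only the order of the risk at zero. For $\gamma<1$, dependent priors and a coverage level $c<1$, the best coefficient of $n\rho_k$ lies between $c^2$ and $1$. Our lower bounds do not address plug-in empirical Bayes posteriors or sets of other shapes.

## Appendix A: Lemmas

Throughout, $Z$ and $W$ denote standard normal vectors in $\mathbb R^k$, and $C$ is a generic constant.

### A.1 Lemmas for Arbitrary Priors and Estimators

Fix $i$ and the other observations $X_{-i}$. Let $G$ be the conditional law of $\theta_i$ given $X_{-i}$ in the Bayesian model. Given also $X_i=x$, the posterior of $\theta_i$ is

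$$
G_x(d\theta)=e^{\theta^Tx-\|\theta\|^2/2-\psi(x)}G(d\theta),\qquad
\psi(x)=\log\int e^{\theta^Tx-\|\theta\|^2/2}G(d\theta). \tag{A.1}
$$

Under the true distribution, $G$ and $\psi$ are independent of $X_i$. The function $\psi$ is smooth and convex. Differentiation gives the classical identities (see Brown, 1971)

$$
\hat\theta_i=\nabla\psi(X_i),\qquad V:=E(\|\theta_i-\hat\theta_i\|^2\mid X)=\Delta\psi(X_i).
$$

Let $\bar\psi$ be the integral of $\psi$ with respect to $N_k(0,I)$.

**Lemma 1.** *If $\theta_{0i}=0$ and $E_{\theta_0}\|\hat\theta_i\|^2\le\rho$, then*

$$E_{\theta_0}V\le\sqrt{k\rho},\qquad E_{\theta_0}(\psi(X_i)-\bar\psi)^2\le\rho .$$

*Proof.* Condition on $X_{-i}$. The convex function $\psi$ lies above its tangent plane at zero and below $\|x\|^2/2$. Hence $\nabla\psi$ grows at most linearly. Since $\Delta\psi\ge0$, integration by parts over expanding balls gives Stein's (1981) identity, and so

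$$E\,\Delta\psi(Z)=E\,Z^T\nabla\psi(Z)\le\{kE\|\nabla\psi(Z)\|^2\}^{1/2}.$$

The Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20) states that $\operatorname{Var}\psi(Z)\le E\|\nabla\psi(Z)\|^2$. Average both bounds over $X_{-i}$, using Jensen's inequality for the first. ∎

The next lemma is a standard block thresholding calculation; compare Cai (1999).

**Lemma 2.** *Let $Y\sim N_k(\mu,I)$, $S=\|Y\|^2$ and $\lambda>0$. The risk of $(1-\lambda/S)_+Y$ is at most $\max(k,\lambda-k+4)$ for every $\mu$. Moreover, $R_n^*=O(q(k+\ell))$, and $R_n^*\sim qk$ if $k/\ell\to\infty$.*

*Proof.* Stein's unbiased risk estimate equals $S-k$ for $S\le\lambda$ and $k+\lambda(\lambda-2k+4)/S$ for $S>\lambda$. This proves the first claim.

Lemma 1 of Laurent and Massart (2000) gives $P(\chi_k^2>k+2\sqrt{kx}+2x)\le e^{-x}$. Take $x=4\ell$ and $\lambda=k+4\sqrt{k\ell}+8\ell$. By Cauchy–Schwarz, the risk at zero is at most $E_0S1_{\{S>\lambda\}}\le\sqrt3\,k(q/n)^2$. Therefore

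$$R_n^*\le q\max(k,\,4\sqrt{k\ell}+8\ell+4)+o(qk).$$

Also $R_n^*\ge qk$, because $qk$ is the minimax error when the support is known. ∎

### A.2 Lemmas for Scale Mixtures of Normals

Under (3) we drop the index $i$ and write $S=\|x\|^2$. The posterior of $B$ is

$$H_S(dB)\propto\Lambda_B(S)H(dB),\qquad\Lambda_B(S)=(1-B)^{k/2}e^{BS/2}.$$

This family has monotone likelihood ratio, so it is stochastically increasing in $S$. Also $E_0\Lambda_B(S)=1$. Given $B$ and $x$, we have $\theta=Bx+\sqrt B\,W$ in distribution. Hence $\hat\theta=bx$, where $b=b(S)=E(B\mid x)$.

**Lemma 3.** *Let $H$ be arbitrary and put $M=(B-b)^2S+kB$.*

*(a) Under the posterior, $\|\theta-bx\|^2$ stochastically dominates $B\|W\|^2$.*

*(b) Fix $\alpha''\in(\alpha,1]$. For all $k$ above a bound depending only on $\alpha$ and $\alpha''$, the inequality $H_S(M\ge r)\ge\alpha''$ implies $\hat r\ge(1-k^{-1/4})r$.*

*(c) We have $M\ge kB$. If $S\ge k$, then also $M\ge kb^2/2$.*

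*Proof.* Part (a) holds because a noncentral chi-square variable stochastically dominates the central one.

Given $B$, the variable $\|\theta-bx\|^2$ has mean $M$ and variance $2kB^2+4B(B-b)^2S\le4M^2/k$. By Chebyshev's inequality, it is at least $(1-k^{-1/4})M$ with conditional probability at least $1-4k^{-1/2}$. Part (b) follows once $\alpha''(1-4k^{-1/2})>\alpha$.

Part (c) follows from $(B-b)^2+B\ge(B-b)^2+B^2\ge b^2/2$. ∎

**Lemma 4.** *Let $\hat B=(1-k/S)_+$. For all large $k$ and every $x$,*

$$\max(S,k)\,E\{(B-\hat B)^2\mid x\}\le J_k, \tag{A.2}$$

*where $J_k=C$ under (4) and $J_k=C(\log k)^2$ under (5).*

*Proof.* Put $\hat\kappa=\min(1,k/S)$ and $y=(1-B)/\hat\kappa$. The left side of (A.2) equals $k\hat\kappa\,E\{(y-1)^2\mid x\}$.

Under (4), the posterior of $1-B$ is the law of $Q/S$ given $Q\le S$, where $Q\sim\chi^2_{k+2d}$. If $S\ge k$, then $y$ is distributed as $Q/k$ conditioned on an event of probability at least $P(Q\le k)$, which tends to $1/2$. Hence $E\{(y-1)^2\mid x\}\le C/k$. If $S<k$, then $y\le1$ and $y$ is stochastically larger than at $S=k$, so the same bound holds.

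Under (5), we use only that $H\ge w\,\mathrm{Unif}(0,1)$. Let $g(y)=y-1-\log y$. Since $y\le1$ when $S<k$,

$$
\Lambda_B(S)/\Lambda_{\hat B}(S)=y^{k/2}e^{-\min(S,k)(y-1)/2}\le e^{-kg(y)/2}.
$$

For $y\in[1-1/k,1]$ the ratio is at least $1/2$, and this range has prior mass at least $w\hat\kappa/k$. Thus

$$E\{e^{kg(y)/2}\mid x\}\le e^T,\qquad T=\log\frac{2k}{w\hat\kappa}\ge1 .$$

It follows that $H_S(kg/2>T+z)\le e^{-z}$ for $z\ge0$, and hence $E(g^j\mid x)\le C(T/k)^j$ for $j=1,2$. For all $y>0$ we have $(y-1)^2\le C(g+g^2)$. The left side of (A.2) is therefore at most $C\hat\kappa(T+T^2/k)$. This is at most $C(\log k)^2$, because $\hat\kappa\log^j(1/\hat\kappa)$ is bounded on $(0,1]$ for $j=1,2$. ∎

**Lemma 5.** *Assume (4) or (5), and let $k\to\infty$.*

*(a) For large $k$, the risk of $bX$ is at most $(\sqrt k+\sqrt{J_k})^2$ everywhere, and at most $(\sqrt2+\sqrt{J_k})^2$ at zero.*

*(b) For any sequence of true means $\mu$, write $X=\mu+Z$, $\nu=\|\mu\|^2$ and $\beta=\nu/(k+\nu)$. Then*

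$$(k+\nu)\,E\{(B-\beta)^2\mid X\}=O_P(J_k), \tag{A.3}$$

$$\|\mu-bX\|^2=k\beta+\beta^2(\|Z\|^2-k)-2\beta(1-\beta)\mu^TZ+O_P(J_k). \tag{A.4}$$

*In particular, $\|\mu-bX\|^2=(1+o_P(1))k\beta+O_P(J_k)$.*

*Proof.* By (A.2), $\|bx-\hat Bx\|^2\le J_k$. By Lemma 2, the risk of $\hat BX$ is at most $k$ for $k\ge4$. Its risk at zero is $E_0\{(S-k)_+^2/S\}\le2$. Minkowski's inequality gives (a).

For (b), note that $S$ has mean $k+\nu$ and variance $2k+4\nu$. Hence

$$|\hat B-\beta|\le|k/S-k/(k+\nu)|=O_P\big((k+\nu)^{-1/2}\big).$$

Together with (A.2), this gives (A.3). Next,

$$X^T(\mu-\beta X)=\mu^TZ-\beta(S-k-\nu)=O_P(\sqrt{k+\nu}).$$

Expanding the square and using (A.3), we get $\|\mu-bX\|^2=\|\mu-\beta X\|^2+O_P(J_k)$. Finally, $\mu-\beta X=(1-\beta)\mu-\beta Z$ and $(1-\beta)^2\nu=k\beta(1-\beta)$. These identities give (A.4), and they show that its two middle terms are $O_P(\beta\sqrt k)$. ∎

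## Appendix B: Proofs of the Main Theorems

### B.1 Proofs of the Results in Section 2

**Proof of Theorem 1.** With the notation of (A.1), let

$$A=\{x:|\psi(x)-\bar\psi|\le\varepsilon,\ \|\nabla\psi(x)\|\le\varepsilon\}.$$

This set depends only on $X_{-i}$. Lemma 1 and Markov's inequality give $P(X_i\notin A)\le2e^{-t}$.

We now change measure, in the spirit of Brown and Low (1996). Let $Y=X_i'$, and let $p_Y$ be its density with respect to $N_k(0,I)$. In the two cases, $\log p_Y(Y)$ equals

$$\mu^TX_i+\tfrac12\|\mu\|^2\qquad\text{or}\qquad\tfrac s2\|X_i\|^2-\tfrac k2\log(1+s).$$

In both cases the mean is at most $(1-\eta)t$ and the variance is at most $2t$. For the second case we use $s-\log(1+s)\le s^2/2$. Split according to whether $\log p_Y(Y)\le(1-\eta/2)t$. Since $Y$ is independent of $A$, Chebyshev's inequality gives

$$
P(Y\notin A)\le e^{(1-\eta/2)t}\cdot2e^{-t}+\frac8{\eta^2t}\le\frac{12}{\eta^2t}.
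$$

The midpoint $(X_i+Y)/2$ is a replacement of the same type with a smaller parameter, so it obeys the same bound. Hence $X_i$, $Y$ and their midpoint all lie in $A$ with probability at least $1-26/(\eta^2t)$.

On this event both posterior means have norm at most $\varepsilon$. By (A.1), the Hellinger affinity of the two posteriors is

$$
\int\sqrt{dG_{X_i}\,dG_Y}=\exp\Big\{\psi\Big(\frac{X_i+Y}2\Big)-\frac{\psi(X_i)+\psi(Y)}2\Big\}\ge e^{-2\varepsilon}.
$$

Their total variation distance is therefore at most $(1-e^{-4\varepsilon})^{1/2}\le2\sqrt\varepsilon$. ∎

We record a consequence. Consider a sequence of instances of Theorem 1 with $\eta$ fixed, $\varepsilon\to0$ and $t\to\infty$, and put $\rho=\varepsilon^2e^{-t}$. Then

$$\|\hat\theta_i(X')\|=O_P(\varepsilon),\qquad\hat r_i(X')=O_P(\sqrt{k\rho}+\varepsilon^2). \tag{B.1}$$

Indeed, the ball around $\hat\theta_i(X)$ with squared radius $2V(X)/\alpha$ has posterior mass at least $1-\alpha/2$ given $X$. On the event of Theorem 1, it eventually has mass at least $1-\alpha$ given $X'$. Hence $\hat r_i(X')^{1/2}\le(2V(X)/\alpha)^{1/2}+2\varepsilon$, and Lemma 1 applies.

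**Proof of Theorem 2.** *Part (a).* Suppose that no such $K$ exists. Then there is a sequence of problems with $\operatorname{cov}(\Pi)\ge c/2$, and of pairs $(i,\theta_0)$ with $\theta_{0i}=0$, such that $E_{\theta_0}\|\hat\theta_i\|^2\le\rho$ for some positive $\rho\to0$. Take $\varepsilon=\rho^{1/4}$ and $t=\frac12\log(1/\rho)$. Along a subsequence, either $k$ is constant, or $k\to\infty$ and $\gamma=1$.

If $k$ is constant, replace $\theta_{0i}$ by a unit vector. By (B.1), the center and the radius of $\hat C_i$ tend to zero in probability. The coverage therefore tends to zero.

If $k\to\infty$ and $\gamma=1$, draw the $i$th mean from $N_k(0,k^{-1/2}I)$. Its squared norm is $(1+o_P(1))\sqrt k$. By (B.1) with $s=k^{-1/2}$, the largest squared norm of a point of $\hat C_i$ is $o_P(\sqrt k)$. The average coverage therefore tends to zero. Both conclusions contradict $\operatorname{cov}(\Pi)\ge c/2$.

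*Part (b), arbitrary priors.* Put

$$s_k=\sqrt{4m\log k/k},\qquad u_k=(s_k/L)^{1/\gamma},$$

so that $\rho_k=\alpha^2ku_k^2$. Take any sequence of pairs $(i,\theta_0)$ with $\theta_{0i}=0$. It suffices to consider subsequences on which $E_{\theta_0}\|\hat\theta_i\|^2\le\rho_k$. Set

$$\varepsilon^2=\frac{\min(1,ku_k)}{\log k},\qquad t=\log\frac{\varepsilon^2}{\rho_k}.$$

Then $\varepsilon\to0$, $\varepsilon^2=o(ku_k)$, and

$$e^t=\frac{\min\{(ku_k^2)^{-1},\,u_k^{-1}\}}{\alpha^2\log k}=k^{m+o(1)}.$$

Fix $\eta\in(0,1/2)$ and let $s=(1-\eta)s_k$. Eventually $ks^2\le4(1-\eta)t$, so Theorem 1 applies.

Draw the $i$th mean from $N_k(0,sI)$, so that the data have the law of $X'$. The squared norm of this mean is $(1+o_P(1))ks$, and $ks\to\infty$. The center of $\hat C_i$ has norm at most $\varepsilon$ with probability tending to one. Since $\chi\sim k$, honesty implies that, with probability at least $c-o(1)$,

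$$\|\hat\theta_i(X')\|\le\varepsilon\qquad\text{and}\qquad\hat r_i(X')\ge(1-\eta-o(1))^{1/\gamma}ku_k .$$

By the definition of a quantile, the event $\|\theta_i-\hat\theta_i\|^2\ge\hat r_i$ has posterior mass at least $\alpha$. Define the deterministic set

$$D=\{\theta:\|\theta\|^2\ge(1-2\eta)^{1/\gamma}ku_k\}.$$

Because $\varepsilon^2=o(ku_k)$, we obtain $\Pi(\theta_i\in D\mid X')\ge\alpha$ with probability at least $c-o(1)$. Theorem 1 transfers this to the original data:

$$
P_{\theta_0}\big\{\Pi(\theta_i\in D\mid X)\ge\alpha-o(1),\ \|\hat\theta_i(X)\|\le\varepsilon\big\}\ge c-o(1). \tag{B.2}
$$

On this event $V\ge(\alpha-o(1))(1-2\eta)^{1/\gamma}ku_k$. Lemma 1 now yields

$$
E_{\theta_0}\|\hat\theta_i\|^2\ge\frac{(E_{\theta_0}V)^2}k\ge(c^2-o(1))(1-2\eta)^{2/\gamma}\rho_k .
$$

Letting $\eta\downarrow0$ proves the first assertion.

*Part (b), independent means.* It is enough to show that (B.2) holds with $1$ in place of $c$. Now $G$ is not random. The function

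$$
F(x)=e^{-\bar\psi}\int_De^{\theta^Tx-\|\theta\|^2/2}G(d\theta)=e^{\psi(x)-\bar\psi}G_x(D)
$$

is convex. Since $\rho_k\to0$, Lemma 1 gives $F(Z)-G_Z(D)\to0$ in probability. In particular, $P(F(Z)\le2)\to1$.

Ehrhard's (1983) inequality states that, for nonempty closed convex sets $A_0,A_1\subset\mathbb R^k$ and $0<\lambda<1$,

$$
\Phi^{-1}\{P(Z\in(1-\lambda)A_0+\lambda A_1)\}\ge(1-\lambda)\Phi^{-1}\{P(Z\in A_0)\}+\lambda\Phi^{-1}\{P(Z\in A_1)\},
$$

where $\Phi$ is the standard normal distribution function.

Suppose that for some $y\in(0,\alpha)$, the probability $P(F(Z)\le y)$ stays bounded away from zero along a subsequence. Choose $\lambda$ with $y+2\lambda<\alpha$. By convexity,

$$(1-\lambda)\{F\le y\}+\lambda\{F\le2\}\subset\{F\le y+2\lambda\}.$$

Ehrhard's inequality then gives $P(F(Z)\le y+2\lambda)\to1$ along that subsequence, which contradicts (B.2). Hence $G_Z(D)\ge\alpha-o_P(1)$, as required. ∎

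**Proof of Theorem 3.** Lemma 5(a) gives the bound on the maximal risk for both priors. It also gives the bounded risk at zero for (4). To prove uniform coverage, it suffices to consider an arbitrary sequence of true means $\mu$, and we may pass to subsequences. We use the notation of Lemma 5.

*Part (a).* It is enough to take $L=1$. Assume that $\beta\to\beta_*\in[0,1]$, and put $\sigma^2=\beta_*^2+(1-\beta_*)^2$. Let $U=k(1-k/S)$. Then

$$
U=k\beta+\frac{k^2(S-k-\nu)}{S(k+\nu)}=k\beta+(1-\beta)^2(\|Z\|^2-k+2\mu^TZ)+o_P(\sqrt k).
$$

Subtracting this from (A.4) gives

$$
\frac{\|\mu-bX\|^2-U}{\sqrt{2k}}=\frac{(2\beta-1)(\|Z\|^2-k)-2(1-\beta)\mu^TZ}{\sqrt{2k}}+o_P(1)\ \Rightarrow\ N(0,\sigma^2). \tag{B.3}
$$

Here we used that $(\|Z\|^2-k)/\sqrt{2k}$ is asymptotically independent of any one-dimensional projection of $Z$. The limiting variance is $(2\beta_*-1)^2+2\beta_*(1-\beta_*)=\sigma^2$.

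Under the posterior, $B$ stochastically dominates $1-Q/S$, where $Q\sim\chi^2_{k+2d}$ is independent of $W$. By Lemma 3(a), $\hat r$ is at least the $(1-\alpha)$ quantile, given $X$, of

$$
(1-Q/S)\|W\|^2=U+(1-k/S)(\|W\|^2-k)-(Q-k)\|W\|^2/S .
$$

We have $k/S\to1-\beta_*$ in probability. So the conditional law of the sum of the last two terms, divided by $\sqrt{2k}$, converges in probability to $N(0,\sigma^2)$. Thus

$$\hat r\ge U+\sqrt{2k}\,\{\sigma\Phi^{-1}(1-\alpha)+o_P(1)\}.$$

By (B.3), the coverage is at least $1-\alpha-o(1)$.

*Part (b).* We first keep $\eta$ fixed. Since $\gamma<1$, we have $b_1=o(b_2)$ and $kb_1\bar s\to0$. For $B\le1/2$,

$$\log\Lambda_B(k(1+s))=\tfrac k2\{Bs-B^2/2+O(B^3)\}.$$

For all $B\in[0,1)$, the left side is at most $\frac k2(Bs-B^2/2)$. Writing $\bar S=k(1+\bar s)$, we obtain

$$
\sup_{|s|\le\bar s}|\Lambda_{b_1}(k(1+s))-1|\to0,\qquad
\{p\Lambda_{b_2}(\bar S)\}^2\sim k^{1-1/\gamma+m'},\qquad
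\sup_B\Lambda_B(\bar S)\le k^{m'}. \tag{B.4}
$$

Let $\pi_1,\pi_2,\pi_3$ be the posterior weights of $\delta_{b_1}$, $\delta_{b_2}$ and the uniform component.

*Step 1: the risk at zero.* We have $b\le b_1\pi_1+b_2\pi_2+\pi_3$, and we bound the three contributions separately.

The event $|S/k-1|\le\bar s$ has $P_0$-probability tending to one. On it,

$$\pi_1\le\frac{\alpha'\Lambda_{b_1}}{h+\alpha'\Lambda_{b_1}}=\alpha'+o(1).$$

Since $E_0S^2\le3k^2$, it follows that $E_0Sb_1^2\pi_1^2\le(\alpha'^2+o(1))kb_1^2$.

Next, $\pi_2\le p\Lambda_{b_2}/h$. The chi-square moment generating function and $kb_2^2=m'\log k$ give

$$
E_0S\Lambda_{b_2}^2=\frac k{1-2b_2}\Big(1+\frac{b_2^2}{1-2b_2}\Big)^{k/2}\sim k^{1+m'/2}.
$$

Therefore $E_0Sb_2^2\pi_2^2=O(k^{1-1/\gamma}\log k)$. This is $o(\rho_k)$, because $1/\gamma>1$.

Lastly, $E_0\pi_3\le w/h$, so $E_0S\pi_3^2\le\sqrt3\,k\sqrt{w/h}=o(\rho_k)$. Minkowski's inequality gives

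$$
\limsup_{k\to\infty}\frac{E_0\|bX\|^2}{\rho_k}\le(1+\eta)^2\{(1+\eta)(1+2\eta)\}^{2/\gamma}. \tag{B.5}
$$

*Step 2: the radius.* Write $\Gamma=L\chi^{1-\gamma}\hat r^\gamma$ for the squared radius of the credible set.

At $S=k(1-\bar s)$ we have $\Lambda_B\le1$ for every $B$. Hence $H_S(B\ge b_1)\ge\alpha'\Lambda_{b_1}=\alpha'-o(1)$. By stochastic monotonicity, the bound persists for all larger $S$. Lemma 3 gives

$$\Gamma\ge(1+2\eta-o(1))k\bar s\qquad\text{uniformly for }S\ge k(1-\bar s). \tag{B.6}$$

At $S=\bar S$, (B.4) shows that the posterior normalizing constant is $1+p\Lambda_{b_2}+o(1)$. We distinguish two cases.

Suppose that $\gamma\ge1/2$. Then $m=1/\gamma-1$, so $p\Lambda_{b_2}(\bar S)\to\infty$ and $\pi_2(\bar S)\to1$. By monotonicity and Lemma 3, for large $k$ and all $S\ge\bar S$,

$$\hat r\ge(1-o(1))kb_2\ge\sqrt k .$$

Suppose that $\gamma<1/2$. Then $m=1/(2\gamma)$. For $S\ge\bar S$,

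$$b(S)\ge b(\bar S)\ge\tfrac13b_2\min\{1,p\Lambda_{b_2}(\bar S)\}.$$

Apply Lemma 3 with $M\ge kb^2/2$, and recall that $kb_2^2\to\infty$. For large $k$ this gives

$$\hat r\ge\min\{1,\ k^{1-1/(2\gamma)+m'-m}\}.$$

In the first case $1-1/(2\gamma)<1/2$, and in the second $1-1/(2\gamma)<0$. So in both cases $\hat r\ge k^{1-1/(2\gamma)+\zeta}$ for some fixed $\zeta>0$. Hence, for large $k$,

$$\Gamma\ge k^{1/2+\gamma\zeta}\qquad\text{for all }S\ge\bar S. \tag{B.7}$$

*Step 3: coverage.* By Lemma 5, the loss is $(1+o_P(1))k\beta+O_P((\log k)^2)$, and $k\beta\le\nu$. Along a subsequence, one of the following holds.

1. $\nu\le(1+\eta)k\bar s$. Since $\sqrt k=o(k\bar s)$, we have $S\ge k(1-\bar s)$ with probability tending to one. The loss is at most $(1+\eta+o_P(1))k\bar s$, which is below the bound (B.6).

2. $(1+\eta)k\bar s<\nu\le\sqrt k(\log k)^2$. Now $S\ge\bar S$ with probability tending to one. The loss is $O_P(\sqrt k(\log k)^2)$, which is of smaller order than the bound (B.7).

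3. $\nu>\sqrt k(\log k)^2$. Then $\beta^2(k+\nu)\ge(\log k)^4/2$ for large $k$, and (A.3) gives $E\{(B/\beta-1)^2\mid X\}=o_P(1)$. By Lemma 3, $\hat r\ge(1-o_P(1))k\beta$. Therefore $\Gamma\ge(L-o_P(1))k\beta^\gamma\ge(L-o_P(1))k\beta$. The loss is $(1+o_P(1))k\beta$, and $L>1$.

In each case the coverage tends to one.

We have shown uniform coverage, the maximal risk bound and (B.5) for every small fixed $\eta$. A diagonal argument gives $\eta_k\to0$ for which the first two properties persist and the risk at zero is at most $(1+o(1))\rho_k$. Theorem 2(b) supplies the reverse inequality. ∎

**Proof of Theorem 4.** Restrict $\theta_0$ to be supported on the first $q$ indices. The supremum of the total risk on those indices is at least $qk$, the minimax error for an unrestricted normal mean in $\mathbb R^{qk}$. At every such $\theta_0$, each remaining index contributes at least $\rho(\Pi_n)$. Thus

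$$R(\Pi_n)\ge qk+(n-q)\rho(\Pi_n), \tag{B.8}$$

and the lower bounds follow from Theorem 2.

Under (3), $R(\Pi_n)$ is at most $q$ times the maximal risk for one mean plus $n$ times the risk at zero. The upper bounds follow from Theorem 3. ∎

**Proof of Corollary 1.** Suppose that $\Pi_n$ is rate minimax and honest at some positive level. We first show that $k/\ell\to\infty$.

Otherwise $k=O(\ell)$ along a subsequence, on which we may assume that $k$ is either bounded or divergent. Theorem 2 then gives $\rho(\Pi_n)\ge K\ell^{-1/\gamma}$ eventually, for some $K>0$. On the other hand, (B.8) and Lemma 2 give $\rho(\Pi_n)=O(\ell e^{-\ell})$. This is a contradiction.

Each of the two conditions on $k/k_n^*$ also implies $k/\ell\to\infty$. In both directions we may therefore assume that $k\to\infty$ and $R_n^*\sim qk$.

For $\gamma=1$, Theorem 4 shows that exact minimaxity is attainable with honesty if and only if $n=o(qk)$. Rate minimaxity is attainable if and only if $n=O(qk)$.

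For $\gamma<1$, the corresponding conditions are $n\rho_k=o(qk)$ and $n\rho_k=O(qk)$. With $N=(n/q)^\gamma$, they say that $k/(N\log k)$ diverges, or is bounded away from zero, respectively. The function $x/\log x$ is eventually increasing, and its value at $x=aN\log N$ is $(a+o(1))N$ for each fixed $a>0$. The two conditions are therefore equivalent to the same conditions on $k/(N\log N)=k/(\gamma k_n^*)$. ∎

### B.2 Proof of the Theorem in Section 3

**Proof of Theorem 5.** Decreasing $f_n$ strengthens both assertions, so assume $f_n\le\ell$.

*Part (a).* Put $\rho=f_nq\ell/n$, which tends to zero. Let $I_n$ consist of the indices with $\theta_{0i}=0$ and $E_{\theta_0}\|\hat\theta_i\|^2\le\rho$. Its complement has at most $q+O(n/f_n)=o(n)$ elements. Take any sequence of $i\in I_n$ and of $\mu$ in the stated range.

Suppose that $\|\mu\|\le1$. Under $\theta_0$, we have $\|\hat\theta_i\|^2=O_P(\rho)$, and Lemma 1 gives $\hat r_i\le V/\alpha=O_P(\sqrt\rho)$. By Cauchy–Schwarz, an event of probability $v$ under $\theta_0$ has probability at most $\sqrt{ev}$ after $\mu$ is inserted. The two stochastic bounds therefore persist. The largest squared norm of a point of $\hat C_i$ is then $O_P(\rho^{\gamma/2})=o_P(f_na_n)$.

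Suppose that $\|\mu\|>1$. Take $\varepsilon=1/\ell$ and $t=\log(\varepsilon^2/\rho)\ge\ell-4\log\ell$. Eventually $\|\mu\|^2\le2(1-\eta/4)t$. By (B.1), the center and the radius of $\hat C_i$ tend to zero in probability.

In both cases the coverage tends to zero. The sequences were arbitrary, so the convergence is uniform.

*Part (b).* Take

$$H=(1-v)\delta_{b_0}+v\,\mathrm{Unif}(0,1),\qquad v=q/n,\qquad b_0=\{q\ell/(nf_n)\}^{1/2}.$$

Note that $v\le b_0\to0$. Let $\pi$ be the posterior weight of the uniform component. For fixed $k$,

$$\int_0^1\Lambda_B(S)\,dB\asymp e^{S/2}(1+S)^{-k/2-1}\qquad\text{uniformly in }S\ge0.$$

Consequently,

$$
\pi\le Cv\,e^{S/2}(1+S)^{-k/2-1},\qquad
1-\pi\le Cv^{-1}(1+S)^{k/2+1}e^{-(1-b_0)S/2}. \tag{B.9}
$$

We first bound the risk. The first inequality in (B.9) gives

$$E_0S\pi\le Cv\int_0^{4\ell}\frac{dS}{1+S}+E_0S1_{\{S>4\ell\}}=O(v\log\ell).$$

Since $b\le b_0+\pi$, the zero means contribute at most $n(2kb_0^2+2E_0S\pi)=o(q\ell)$.

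Fix $\eta'>0$. For large $n$ and $S\ge(2+\eta')\ell$, the second inequality in (B.9) gives $1-\pi\le1/S$. Under the uniform component, the posterior mean of $1-B$ is at most $(k+2)/S$. Hence

$$1-b\le(k+3)/S\qquad\text{for }S\ge(2+\eta')\ell. \tag{B.10}$$

For every $x$ we have $\|bx-x\|^2=(1-b)^2S\le S$. With (B.10), this gives $\sup_x\|bx-x\|^2\le(2+o(1))\ell$. By Minkowski's inequality, each nonzero mean contributes at most $(2+o(1))\ell$. This proves the risk bound.

We turn to coverage. If $\|\theta_{0i}\|^2\ge(2+\eta)\ell$, then $S\ge(2+\eta/2)\ell$ with probability tending to one. By (B.10), $bX-X\to0$ in probability and the posterior of $B$ concentrates at one. Lemma 3(a) gives $\hat r\ge\chi-o_P(1)$. Since $L\ge1$, the coverage is at least $1-\alpha-o(1)$.

If $\|\theta_{0i}\|^2\le a_n/f_n$, then $S=O_P(1)$, so $\pi=O_P(v)$ and $b=O_P(b_0)$. Since $b_0^\gamma=a_nf_n^{-\gamma/2}$, the loss is at most $2a_n/f_n+O_P(b_0^2)=o_P(b_0^\gamma)$. Lemma 3(a) gives $\hat r\ge(\chi-o_P(1))b_0$, so the coverage tends to one. ∎
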